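# Multimodal Causal Representations Are Identifiable under a Continuous Shared Cause That No Modality Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal causal representation learning seeks the latent variables behind each modality and the causal relations among them. Li et al. (2025) give a component-wise identifiability theorem for a model in which a shared variable $\mathbf s$ influences every latent variable. Their argument first recovers $\mathbf s$ from the measurements and then treats it as an environment label. We remove this requirement. The shared variable may be continuous, of unknown dimension, absent from every measurement, and itself unidentifiable.

We allow two or more modalities, any causal graph within and across them, and nonparametric mechanisms and mixing. For almost every small perturbation of the mechanisms, a sparsest fit identifies the latent Markov network. It also identifies each latent variable up to an ambiguity that we determine exactly. When that ambiguity is trivial, the causal graph is identified up to Markov equivalence. The fitted confounder must act with limited complexity, as it does when it is finite or acts analytically. We show that this condition cannot be dropped.

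## 1 Introduction

Images, texts and other records of one subject often reflect different latent variables that have a common origin. Li et al. (2025) model this with causally related blocks $\mathbf z_1,\dots,\mathbf z_M$, one per modality, and a shared cause $\mathbf s$. Their Theorem 1 recovers $(\mathbf z_m,\mathbf s)$ from three measurements, and their Theorem 2 isolates $\mathbf s$. Their Theorem 3 then separates the components of $\mathbf z_m$ by comparing its conditional laws at many values of $\mathbf s$.

This route needs distinct values of $(\mathbf z_m,\mathbf s)$ to produce distinct measurement laws. In their generating equations, however, a measurement depends only on $\mathbf z_m$ and noise. A nonconstant $\mathbf s$ is then a hidden confounder, and the conditional laws that Theorem 3 compares are unavailable. We ask whether the components can still be identified.

**Related Work.** Existing guarantees fall into three groups.

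The first group uses observed environments. It includes nonlinear ICA (Hyvärinen et al., 2019) and the theorem of Zhang et al. (2024), on which Li et al. build. The latter recovers the Markov network $\mathcal M$ of $n$ variables from $2n+|\mathcal M|+1$ labelled environments, and each variable up to its *intimate neighbors*. Ng et al. (2026) also recover the directed graph, under restrictions on the noise. Xu et al. (2026) treat latent confounding in linear multi-domain models.

The second group uses several modalities. Morioka and Hyvärinen (2024) assume pairwise cross-modal potentials of one common shape. Sun et al. (2025) allow nonparametric mechanisms but have no hidden common cause. Benhamza et al. (2026) allow shared variables, which enter the observations directly.

The third group uses hidden discrete labels. Hälvä and Hyvärinen (2020) rely on a hidden Markov chain, and Kivva et al. (2022) on Gaussian mixtures with piecewise affine mixing. When the causal variables are themselves observed, Sgouritsa et al. (2013) and Mazaheri et al. (2023) deal with a finite confounder through rank conditions.

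We know of no component-wise guarantee that allows an unmeasured continuous confounder together with nonparametric causal mechanisms and nonparametric mixing.

We make two contributions. (i) We prove such a guarantee, with a necessary and sufficient graphical condition for each component, and we identify the Markov equivalence class of the latent graph (Theorems 2–4). (ii) We show that the confounder need not be identifiable, and that an unrestricted smooth confounder can imitate any choice of coordinates (Proposition 2).

## 2 Learning Causal Relations under an Unmeasured Shared Cause

### 2.1 Causal Model Formulation

**Data-generating processes.** There are $M\ge2$ modalities. The indices of $\mathbf z\in\mathbb R^n$ are split into blocks $V_1,\dots,V_M$ of sizes $d_m\geq1$, and $\mathbf z_m=\mathbf z_{V_m}$. Let $G$ be any directed acyclic graph (DAG) on $[n]$. We call $F_i=\{i\}\cup\mathrm{Pa}(i)$ the *family* of $i$. The model is that of Li et al.:

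$$z_i=g_{z_i}(\mathbf z_{\mathrm{Pa}(i)},\mathbf s,\epsilon_i),\qquad \mathbf x_{m,k}=g_{\mathbf x_{m,k}}(\mathbf z_m,\boldsymbol\eta_{m,k}),\quad k\in\{A,B,C\}.\tag{1}$$

The variables $\mathbf s$, $\epsilon_i$ and $\boldsymbol\eta_{m,k}$ are mutually independent, and only the Euclidean vectors $\mathbf x_{m,k}$ are observed. The law $\mu$ of $\mathbf s$ lives on an arbitrary measurable space. In terms of the conditional densities $p_i$, which we call mechanisms,

$$p(\mathbf z)=\int\prod_i p_i(z_i\mid\mathbf z_{\mathrm{Pa}(i)},\mathbf s)\,\mu(d\mathbf s).$$

A function of $(\mathbf z,\mathbf s)$ is *regular* if it is measurable in $\mathbf s$, continuous in $\mathbf z$, and bounded uniformly in $\mathbf s$ on each compact set of values of $\mathbf z$.

**Estimated specifications.** An estimated specification has measurements of the form (1) and a positive latent density

$$\hat p(\hat{\mathbf z})=\int\prod_{E\in\mathcal E}\psi_E(\hat{\mathbf z}_E,\hat{\mathbf s})\,\hat\mu(d\hat{\mathbf s}).\tag{2}$$

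Here $\mathcal E$ is a finite list of index sets covering all coordinates, the factors $\psi_E\ge0$ are regular, and $\hat\mu$ is a probability measure on any space. A DAG is the case where $\mathcal E$ lists the families. No relation between $\hat{\mathbf s}$ and $\mathbf s$ is assumed.

We measure the complexity of $\hat{\mathbf s}$ by a quadrature size. For compact $Q$, let $\rho_Q(\varepsilon)$ be the least number of atoms of a nonnegative measure $\mu'$ of mass at most one such that

$$\sup_{\hat{\mathbf z}\in Q}\Big|\int\prod_{E\in\mathcal E'}\psi_E\,d(\hat\mu-\mu')\Big|\le\varepsilon\quad\text{for every sublist }\mathcal E'\text{ of }\mathcal E .$$

**Generic mechanisms.** In the spirit of prevalence (Hunt et al., 1992), we perturb an arbitrary model at random. Fix the following.

- Base mechanisms $p_i^0$ such that $p_i^0$, $1/p_i^0$ and $\nabla_{\mathbf z}p_i^0$ are regular.
- Bounded functions $\varphi_1=1,\varphi_2,\dots,\varphi_q$ of $\mathbf s$ that are linearly independent in $L^2(\mu)$. They exist whenever $\mathbf s$ takes at least $q$ essentially different values.
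- A non-increasing function $f:[0,\infty)\to(0,1]$ with $f(t)=O(t^{-n-7})$.
- Smooth envelopes $e_i(\mathbf z_{F_i})>0$ with $e_i+|\partial_ie_i|\le p_i^0$, where $\partial_i=\partial/\partial z_i$.

Let $\xi_{i,a}$, for $a\le q$, be independent centred stationary Gaussian fields on $\mathbb R^{F_i}$ with spectral density $f(|\omega|)$. They have $C^2$ paths by Kolmogorov's criterion. Put

$$p_i=p_i^0+\sum_{a=1}^q\varphi_a(\mathbf s)\,\zeta_{i,a}(\mathbf z_{F_i}),\qquad \zeta_{i,a}=\partial_i(e_i\,\xi_{i,a}).\tag{3}$$

"Almost surely" means for almost every draw in which all $p_i$ are positive conditional densities. By Lemma 1, small envelopes make this event as likely as we wish and the perturbation as small as we wish.

**Definition of Identifiability.** A *link* is a map $h=(h_1,\dots,h_M)$, made of $C^1$ diffeomorphisms of the blocks, such that $h(\mathbf z)$ has density $\hat p$. We write $H=h^{-1}$. The variable $z_i$ is *component-wise identified* if some coordinate of $h$ is an invertible function of $z_i$ alone.

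### 2.2 Identifiability Theory

Theorem 1 produces a link, and Theorems 2–4 determine its form. All proofs are in the appendix.

**Theorem 1 (Identifiability of Subspace).** *Let a true and an estimated specification have positive latent densities and the same law of $\mathbf x$. Suppose both satisfy the following for each $m$.*

i. *(Exchangeability) The measurements $\mathbf x_{m,A}$ and $\mathbf x_{m,C}$ have the same conditional law given $\mathbf z_m$.*

ii. *(Injectivity) If $u(\mathbf z_m)\in L^2$ and $\mathbb E[u(\mathbf z_m)\mid\mathbf x_{m,A}]=0$, then $u=0$ almost everywhere.*

iii. *(Smooth Measurement Changes) The map $\mathbf z_m\mapsto P(\mathbf x_{m,B}\in\cdot\mid\mathbf z_m)$ is a homeomorphism onto a weakly closed set of probability measures. The functions $\mathbb E[b(\mathbf x_{m,B})\mid\mathbf z_m]$, $b\in C_c^\infty$, are $C^1$, and their gradients span $\mathbb R^{d_m}$ at every point.*

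*Then the block sizes agree, and there is a link $h$ such that $(\mathbf x,h(\mathbf z))$ and $(\hat{\mathbf x},\hat{\mathbf z})$ have the same law.*

**Discussions.** The assumptions hold, for instance, for a proper smooth embedding observed with independent Gaussian noise. None of them involves $\mathbf s$.

This step is preparatory, and its idea is not new. It follows the three-measurement results of Hu and Schennach (2008) and Vandermeulen and Scott (2019); see also Newman (2026). We give a proof because exchangeability lets us avoid inverting operators that are merely injective. The later theorems use only the existence of a link, so any other block identification result can take its place.

For $C\subseteq[n]$, let $D_C(\hat{\mathbf z})=\{k:\partial H_C(\hat{\mathbf z})/\partial\hat z_k\ne0\}$. These are the estimated coordinates on which $\mathbf z_C$ depends at $\hat{\mathbf z}$.

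**Theorem 2 (Identifiability of Families).** *Assume:*

i. *(Generic Mechanisms) The true mechanisms are given by (3), with $q\ge\max_m d_m+2$.*

ii. *(Confounder Regularization) The estimated specification satisfies $\rho_Q(f(t)^c)=t^{o(1)}$ as $t\to\infty$, for every compact $Q$ and every $c>0$.*

*Almost surely, the following holds for all such estimated specifications and all links at once. For every $i$ and every $\hat{\mathbf z}$, the set $D_{F_i}(\hat{\mathbf z})$ is contained in a member of $\mathcal E$.*

**Proposition 1 (Admissible Confounders).** *Assumption ii holds in each case below. In (b) and (c), $\hat{\mathbf s}$ ranges over a closed box of any finite dimension, possibly unbounded, and has exponentially decaying tails. The bounds are uniform in $\hat{\mathbf s}$ and locally uniform in $\hat{\mathbf z}$.*

(a) *The functions $\psi_E(\hat{\mathbf z}_E,\cdot)$ span a finite-dimensional space, as when $\hat{\mathbf s}$ is finite. Here $f$ is arbitrary, and $f(t)=e^{-t^2}$ gives analytic fields.*

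(b) *The factors are analytic in $\hat{\mathbf s}$, with $|\partial_{\hat{\mathbf s}}^\gamma\psi_E|\le C^{|\gamma|+1}\gamma!$. Here $f(t)=e^{-\log^2(1+t)}$, which gives $C^\infty$ fields.*

(c) *Each derivative $\partial_{\hat{\mathbf s}}^\gamma\psi_E$ is bounded. Here $f(t)=(1+t^2)^{-\kappa}$ with any $\kappa\ge(n+7)/2$, which gives Matérn fields of arbitrarily high finite smoothness.*

**Discussions.** The true specification belongs to each of these classes whenever $\mu$, $p_i^0$ and $\varphi_a$ have the corresponding property. The link is only $C^1$, so it may be much rougher than the mechanisms. No modality has to be a proxy for $\mathbf s$, since edges may cross between modalities in both directions.

Li et al. require $4n+|\mathcal M_{\mathbf z_m}|$ values of a recovered $\mathbf s$. Here $\max_m d_m+2$ values of a hidden $\mathbf s$ suffice, whatever the number of edges. If no maximal family lies inside one modality, the proof needs only $q=1$.

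The proof is a counting argument on grids. Suppose a true family depends on $r$ estimated coordinates that share no estimated factor. On a grid with $N^r$ points, the estimated model has about $N^{r-1/2}$ degrees of freedom. The true density has at least $N^r$, even after we pay for the unknown link. Counting of this kind goes back to work on superpositions of functions (Vitushkin, 1954; Kolmogorov and Tikhomirov, 1959).

For the next result, let $\Delta$ be the collection of nonempty subsets of true families. Its two-element members are the edges of the Markov network $\mathcal M$, the moral graph of $G$. Define $\hat\Delta$ and $\hat{\mathcal M}$ from $\mathcal E$ in the same way, and write $|\mathcal M|$ for the number of edges.

**Theorem 3 (Component-wise Identifiability).** *In the setting of Theorem 2, assume one of the following.*

a. *(Network Sparsity) $|\hat{\mathcal M}|\le|\mathcal M|$. In this case let $\mathcal C$ be the set of maximal cliques of $\mathcal M$.*

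b. *(Family Sparsity) $|\hat\Delta|\le|\Delta|$. In this case let $\mathcal C$ be the set of maximal families of $G$.*

*For $i\in V_m$, put*

$$\Psi_i=V_m\cap\bigcap_{C\in\mathcal C,\ i\in C}C .$$

*Almost surely, for every such specification and link, there is a modality-preserving permutation $\pi$ such that $\pi(\mathcal M)=\hat{\mathcal M}$ and each $\hat z_{\pi(i)}$ is a function of $\mathbf z_{\Psi_i}$ alone.*

*Suppose also that the true specification satisfies Confounder Regularization. Then $z_i$ is component-wise identified in every such specification if and only if $\Psi_i=\{i\}$.*

**Discussions.** Under (a), $\Psi_i\setminus\{i\}$ consists of the intimate neighbors of Zhang et al. (2024) that lie in the modality of $i$. So hiding $\mathbf s$ adds nothing to the ambiguity they obtain with labelled environments. Option (b) can only shrink $\Psi_i$.

All components are identified when $G$ is empty, and when its edges form a matching across modalities. The same holds for $z_3\leftarrow z_1\to z_2\to z_4$ with $V_1=\{1,2\}$ and $V_2=\{3,4\}$.

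Some graphical condition is needed even among DAG models, although the statement of Li et al. has none. If $j$ lies in the modality of $i$ and is a parent of $i$ and of all its children, then replacing $z_i$ by $z_i+z_j$ preserves $G$. This is the surrounding ambiguity studied by Jin and Syrgkanis (2023).

**Theorem 4 (Identifiability of the Causal Graph).** *In the setting of Theorem 2, almost surely the following holds. Let the estimated factors be the mechanisms of a DAG $\hat G$. Let the link be component-wise, as Theorem 3 ensures when $\Psi_i=\{i\}$ for all $i$, and relabel so that $\pi$ is the identity. Then every adjacency of $G$ is an adjacency of $\hat G$. Moreover:*

a. *If $\hat G$ has no more edges than $G$, the two graphs have the same skeleton.*

b. *If $\sum_i2^{|\mathrm{Pa}_{\hat G}(i)|}\le\sum_i2^{|\mathrm{Pa}_G(i)|}$, the two graphs are Markov equivalent.*

**Discussions.** The true specification meets all these sparsity constraints at once. The theorem reaches the equivalence class that conditional independence tests would give for a faithful model with both $\mathbf z$ and $\mathbf s$ observed. Here neither is observed.

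**Proposition 2 (Limits of Identifiability).**

(a) *If the base mechanisms do not depend on $\mathbf s$, a finitely supported law of $\mathbf s$ gives the same $p(\mathbf z)$ as $\mu$. Thus Theorems 2–4 cover models whose continuous shared cause is not identifiable.*

(b) *Let $p$ be any positive $C^\infty$ density, and $h$ any modality-wise $C^\infty$ diffeomorphism. Then $h$ is a link to a specification with no edges, with $\hat{\mathbf s}$ uniform on $[0,1]$, and with factors that are $C^\infty$ in all arguments.*

**Discussions.** Part (b) shows that Confounder Regularization cannot be dropped. For $C^\infty$ mechanisms, analytic confounders are admissible and the class of all $C^\infty$ confounders is not.

Two modalities are also needed. With one, the construction of Hyvärinen and Pajunen (1999) gives independent coordinates and no confounder. That construction applies to each block whenever the blocks are independent, for instance when they are driven by independent parts of $\mathbf s$. So variability of $p(\mathbf z_m\mid\mathbf s)$ alone cannot suffice once $\mathbf s$ is hidden.

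## 3 Discussions and Conclusion

**Discussions.** (i) *Genericity:* our results hold for almost every perturbation of every base model. Unlike a sufficient variability condition, this does not certify one given model. (ii) *Sparsity:* Theorem 3 counts Markov network edges, as the argument of Zhang et al. does, or subsets of families. We do not derive it from the count of directed edges alone. (iii) *Regularity:* a continuous confounder must act more smoothly in $\hat{\mathbf s}$ than the perturbation does in $\mathbf z$. The case where both are analytic and the confounder has infinite rank remains open. (iv) *Estimation:* the results concern population laws.

**Conclusion.** The latent components of a multimodal causal model can be identified without recovering their shared cause. Two modalities generically determine the Markov network, and determine the components up to an exactly known ambiguity. When that ambiguity is trivial, they also determine the causal graph up to Markov equivalence.

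## References

- M. Benhamza, M. Clausel, M. Tami. Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135, 2026.
- H. Hälvä, A. Hyvärinen. Hidden Markov nonlinear ICA. UAI, 2020.
- Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 2008.
- B. Hunt, T. Sauer, J. Yorke. Prevalence. *Bull. Amer. Math. Soc.* 27, 1992.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.
- J. Jin, V. Syrgkanis. Learning causal representations from general environments. arXiv:2311.12267, 2023.
- B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. NeurIPS, 2022.
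- A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
- L. Li et al. PersonaX: multimodal datasets with LLM-inferred behavior traits. arXiv:2509.11362, 2025.
- B. Mazaheri, S. Gordon, Y. Rabani, L. Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.
- H. Morioka, A. Hyvärinen. Causal representation learning made identifiable by grouping of observational variables. ICML, 2024.
- F. Narcowich, J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* 64, 1991.
- M. Newman. On rigidity of infinite exchangeable sequences. arXiv:2610.18992, 2026.
- I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3, 1957.
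- E. Sgouritsa, D. Janzing, J. Peters, B. Schölkopf. Identifying finite mixtures of nonparametric product distributions and causal inference of confounders. UAI, 2013.
- M. Studený, R. Hemmecke, S. Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. PGM, 2010.
- Y. Sun et al. Causal representation learning from multimodal biomedical observations. ICLR, 2025.
- R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47, 2019.
- T. Verma, J. Pearl. Equivalence and synthesis of causal models. UAI, 1990.
- A. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95, 1954.
- D. Xu, A. Hyvärinen, S. Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134, 2026.
- K. Zhang, S. Xie, I. Ng, Y. Zheng. Causal representation learning from multiple distributions: a general setting. ICML, 2024.

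## Appendix A: Theorems and Proofs

### A.1 Proof of Theorem 1

Fix $m$, and let $\nu$ be the law of $\mathbf z_m$. For bounded measurable $a$ and for $b\in C_c^\infty$, put

$$Ta=\mathbb E[a(\mathbf x_{m,A})\mid\mathbf z_m],\qquad \beta_b=\mathbb E[b(\mathbf x_{m,B})\mid\mathbf z_m].$$

Hats denote the estimated versions. By Injectivity, $T$ and $\hat T$ have dense ranges in $L^2(\nu)$ and $L^2(\hat\nu)$. By Exchangeability,

$$\langle Ta,Ta'\rangle=\mathbb E[a(\mathbf x_{m,A})a'(\mathbf x_{m,C})]=\langle\hat Ta,\hat Ta'\rangle .$$

Hence $Ta\mapsto\hat Ta$ extends to a unitary map $U$ with $U1=1$.

Inserting $b(\mathbf x_{m,B})$ into the expectation gives $\langle\beta_bTa,Ta'\rangle=\langle\hat\beta_b\hat Ta,\hat Ta'\rangle$. So $U(\beta_bu)=\hat\beta_bUu$ for all $u\in L^2(\nu)$. Therefore $U$ sends each polynomial in the $\beta_b$ to the same polynomial in the $\hat\beta_b$, and the two have equal means. These variables are bounded, so their joint laws agree.

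Countably many $b$ determine a probability measure. Thus the random measures $P(\mathbf x_{m,B}\in\cdot\mid\mathbf z_m)$ and $\hat P(\hat{\mathbf x}_{m,B}\in\cdot\mid\hat{\mathbf z}_m)$ have the same law. By (iii) and positivity of the densities, the support of this law is the image of either parametrization. Composing one with the inverse of the other gives a homeomorphism $h_m$ that carries $\nu$ to $\hat\nu$ and satisfies $\hat\beta_b\circ h_m=\beta_b$. Near each point some of the $\hat\beta_b$ form a chart, so $h_m$ is $C^1$. By symmetry its inverse is $C^1$ as well, and the dimensions agree.

Polynomials in the $\beta_b$ form an algebra of bounded functions that generates the Borel $\sigma$-field, so they are dense in $L^2(\nu)$. It follows that $Uu=u\circ h_m^{-1}$ and $(\hat Ta)\circ h_m=Ta$. All three measurement laws therefore correspond under $h_m$.

Finally, equality of the laws of $\mathbf x$ gives

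$$\mathbb E\prod_m u_m(\mathbf z_m)=\mathbb E\prod_m u_m(h_m^{-1}(\hat{\mathbf z}_m))$$

whenever each $u_m$ is in the range of the corresponding $T$. Passing to $L^2$ limits in one factor at a time extends this to all bounded $u_m$. Thus $h(\mathbf z)$ has the law of $\hat{\mathbf z}$. The measurements are conditionally independent, so the joint laws agree too. ∎

### A.2 Proof of Theorem 2

We begin with three lemmas.

**Lemma 1 (Small Perturbations).** *For every $\gamma\in(0,1)$ there are envelopes such that, with probability at least $1-\gamma$, all $p_i$ are conditional densities and $|p_i/p_i^0-1|\le\gamma$ everywhere.*

*Proof.* Let $(\chi_j)_{j\ge1}$ be a smooth, locally finite partition of unity on $\mathbb R^{F_i}$ with compact supports. Put $e_i=\sum_jc_j\chi_j$. On the support of $\chi_j$, the function $p_i^0$ is bounded below uniformly in $\mathbf s$. So we can choose $c_j>0$ so small that $c_j(\chi_j+|\partial_i\chi_j|)\le2^{-j}p_i^0$ and, with probability at least $1-\gamma2^{-j}/n$,

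$$\Big|\sum_a\varphi_a\,\partial_i(c_j\chi_j\xi_{i,a})\Big|\le\gamma2^{-j}p_i^0\quad\text{everywhere}.$$

Each of these terms integrates to zero in $z_i$. A union bound and dominated convergence finish the proof. ∎

The next lemma adapts the Fourier method of Narcowich and Ward (1991). We write $\tilde u$ for the Fourier transform of $u$.

**Lemma 2 (Variance Bound).** *Let $\xi(x,y)$ be a centred stationary Gaussian field on $\mathbb R^k\times\mathbb R^l$ with spectral density $f(|\cdot|)$, where $k\ge1$ and $k+l\le n$. Let $x_1,\dots,x_L\in\mathbb R^k$ be $\delta$-separated, with $\delta\le1$, and let $K\ge1$. Suppose $u_j,v_j\in L^1(\mathbb R^l)$ have norm at most $K$, and $|\tilde u_j(\nu)|\ge1/K$ for $|\nu|\le1/K$. For $l=0$, $u_j$ and $v_j$ are numbers. With $\partial_1$ the derivative in the first coordinate of $x$, put*

$$Y_j=\int\big(u_j(y)\,\partial_1\xi(x_j,y)+v_j(y)\,\xi(x_j,y)\big)\,dy .$$

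*There are $c,C>0$, depending only on $K,k,l$, such that $\mathrm{Cov}(Y)\succeq c\,f(2\tau)I$ for all $\tau\ge C/\delta$.*

*Proof.* For real coefficients $\lambda_j$,

$$\mathrm{Var}\sum_j\lambda_jY_j=\iint\Big|\sum_j\lambda_j\big(\mathrm i\omega_1\tilde u_j(\nu)+\tilde v_j(\nu)\big)e^{\mathrm i\omega\cdot x_j}\Big|^2f(|(\omega,\nu)|)\,d\omega\,d\nu .$$

Take a nonzero smooth function $0\le\chi\le1$ supported in the unit ball. Restrict to $|\nu|\le1/K$, insert $\chi(\omega/\tau)$, and substitute $\omega=\tau\theta$. For $\tau\geq1$, the variance is at least $f(2\tau)\int_{|\nu|\le1/K}\lambda^\top\Gamma(\nu)\lambda\,d\nu$, where

$$\Gamma_{jj'}=\int\gamma_j\overline{\gamma_{j'}}\,e^{\mathrm i\tau\theta\cdot(x_j-x_{j'})}\chi(\theta)\,d\theta,\qquad\gamma_j=\mathrm i\theta_1\tilde u_j(\nu)+\tilde v_j(\nu)/\tau .$$

The diagonal entries are at least $K^{-2}\int\theta_1^2\chi-O(1/\tau)$. Integration by parts gives $|\Gamma_{jj'}|=O((\tau|x_j-x_{j'}|)^{-k-1})$ for $j\neq j'$. By separation, the off-diagonal absolute values in each row sum to $O((\tau\delta)^{-k-1})$. For large $C$, Gershgorin's theorem bounds the least eigenvalue of the Hermitian matrix $\Gamma$ below by a positive constant. ∎

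From now on, let

$$\delta_N=N^{-2n-1},\qquad\sigma_N=f(N^{2n+2}),\qquad\varepsilon_N=\sigma_N^{2q}.$$

For large $N$ we have $\varepsilon_N\le\sigma_N\le1/N$. At separation $\delta_N$, Lemma 2 gives covariance at least $c\sigma_NI$. This exceeds any fixed multiple of $\sigma_N^2I$ for large $N$. Constants below do not depend on $N$, and distances between arrays are in the maximum norm.

For an index set $D$ of size $r\ge2$, let $\mathcal A_{N,K}$ be the set of arrays on $[N]^D\times[q]$ of the form

$$(\alpha,t)\mapsto\sum_{\ell\le\sqrt N}\ \prod_{k\in D}\Phi_{\ell,k}(\alpha_{-k},t),\qquad0\le\Phi_{\ell,k}\le K .$$

Here $\alpha_{-k}$ is $\alpha$ with its $k$-th entry omitted.

**Lemma 3 (Estimated Densities on Grids).**

(a) *The set $\mathcal A_{N,K}$ has an $\varepsilon_N$-net of size $\varepsilon_N^{-O(N^{r-1/2})}$.*

(b) *Assume Confounder Regularization. Let $Q$ be compact, and suppose no member of a sublist $\mathcal E'$ contains $D$. There is $K$ such that the following holds for all large $N$. Take points $\hat{\mathbf z}^{\alpha,t}\in Q$ whose $k$-th coordinate depends only on $\alpha_k$ for $k\in D$, and whose other coordinates depend only on $t$. Then the values of $\int\prod_{E\in\mathcal E'}\psi_E\,d\hat\mu$ at these points are within $\varepsilon_N$ of a member of $\mathcal A_{N,K}$.*

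*Proof.* (a) There are at most $rqN^{r-1/2}$ bounded parameters, and the array is $O(\sqrt N)$-Lipschitz in them. Discretize each at a scale proportional to $\varepsilon_N/\sqrt N$, and use $\sqrt N\le1/\varepsilon_N$.

(b) We have $\rho_Q(\varepsilon_N)=N^{o(1)}\le\sqrt N$ for large $N$. Replace $\hat\mu$ by the corresponding atomic measure. Assign each $E$ to some $k\in D\setminus E$. At the $\ell$-th atom, let $\Phi_{\ell,k}$ be the product of the factors assigned to $k$, and absorb the weight of the atom into one of these products. Then $\Phi_{\ell,k}$ does not depend on $\alpha_k$, and regularity bounds it. ∎

*Proof of Theorem 2.* Fix $i$, write $F=F_i$, and condition on the fields at all other nodes. The density is affine in the remaining fields:

$$p(\mathbf z)=b_0(\mathbf z)+\sum_{a=1}^qb_a(\mathbf z)\,\zeta_{i,a}(\mathbf z_F),\tag{4}$$

$$b_0=\int p_i^0\prod_{j\ne i}p_j\,d\mu,\qquad b_a=\int\varphi_a\prod_{j\ne i}p_j\,d\mu .$$

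These coefficients are $C^1$, and $b_1>0$ when the other mechanisms are positive. Conditionally, $p$ is a Gaussian field. Let $\Sigma(\mathbf z,\mathbf z')$ be its covariance kernel, which depends only on the other fields.

**Step 1: the other modalities separate the $q$ fields.** Suppose $F\subseteq V_m$. For $t\in[q]$ let $\mathbf y^t=(t,\dots,t)\in\mathbb R^{[n]\setminus V_m}$, and define the square matrix

$$\Lambda(\mathbf z_m)=\big(b_a(\mathbf z_m,\mathbf y^t)\big)_{t,a\in[q]} .$$

We claim that almost surely $\Lambda$ is invertible on a dense open set.

Choose $j\notin V_m$. For this step, condition only on the fields at nodes other than $i$ and $j$. For fixed $\mathbf z_m$, row $t$ of $\Lambda$ is an affine function of the values $\zeta_{j,1},\dots,\zeta_{j,q}$ at $(\mathbf z_m,\mathbf y^t)_{F_j}$. Its linear part is the matrix

$$\Big(\int\varphi_a\varphi_{a'}\prod_{l\ne i,j}p_l\,d\mu\Big)_{a,a'},$$

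which is positive definite. The $q$ evaluation points differ in coordinate $j$, so by Lemma 2 the $q^2$ field values have a joint density. Hence $\Lambda(\mathbf z_m)$ has a density and is almost surely invertible. Taking all rational $\mathbf z_m$ and using continuity proves the claim.

**Step 2: a violation gives separated grids.** Suppose that for some specification, link and point $\hat{\mathbf z}^\circ$, the set $D=D_F(\hat{\mathbf z}^\circ)$ lies in no member of $\mathcal E$. The Jacobian of $H$ is invertible and $\mathcal E$ covers all coordinates, so $r=|D|\ge2$. The Jacobian is also block diagonal, so $D$ and $F$ meet the same modalities.

The vectors $\partial_kH_F$, $k\in D$, remain nonzero near $\hat{\mathbf z}^\circ$. If $F\subseteq V_m$, move $\hat{\mathbf z}^\circ$ slightly, keeping the set $D$ fixed, so that $\Lambda$ is invertible at $H_m(\hat{\mathbf z}^\circ_m)$.

Choose a linear functional $\lambda$ with $\lambda(\partial_kH_F(\hat{\mathbf z}^\circ))\ne0$ for all $k\in D$. Take a closed cube around $\hat{\mathbf z}^\circ$ on which these derivatives stay nonzero. If $F\subseteq V_m$, take it small enough that $\Lambda\circ H_m$ stays invertible.

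For each $k\in D$, draw $N$ independent uniform values from the $k$-th side of the cube. Hold the other coordinates at $\hat{\mathbf z}^\circ$. This gives a grid $(\hat{\mathbf z}^\alpha)_{\alpha\in[N]^D}$.

Let $\alpha_k\ne\alpha'_k$. The $\alpha_k$-th draw in coordinate $k$ does not affect $\hat{\mathbf z}^{\alpha'}$, while $\lambda(H_F(\hat{\mathbf z}^\alpha))$ varies with it at a rate bounded away from zero. So the two images under $H_F$ are within $\delta_N$ with probability $O(\delta_N)$. There are at most $N^{2n}$ pairs. For every large $N$, some grid therefore has $\delta_N$-separated images $H_F(\hat{\mathbf z}^\alpha)$. Fix such a grid.

**Step 3: counting the parameters of the link.** Put $w_m=|\det\nabla H_m|$. Since $p$ and $\hat p$ are continuous,

$$\hat p(\hat{\mathbf z})=p(H(\hat{\mathbf z}))\prod_mw_m(\hat{\mathbf z}_m)\quad\text{at every point}.\tag{5}$$

We now choose $L$ evaluation points. Their images under $H$, and the weights multiplying $p$ in (5), will be described by $P$ real parameters.

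*Case I: $F$ meets at least two modalities.* Use the $L=N^r$ grid points, with $t=1$ only. For each $m$, the pair $(H_m,w_m)$ at $\hat{\mathbf z}^\alpha_m$ depends only on $\alpha_{D\cap V_m}$, and $|D\cap V_m|\le r-1$. Taking these values as parameters gives $P\le(n+M)N^{r-1}$. By (4), the matrix of $\Sigma$ on the image points dominates the contribution of the term $b_1\zeta_{i,1}$. By Lemma 2 it is at least $\sigma_N^2I$ for large $N$.

*Case II: $F\subseteq V_m$.* Use the $L=qN^r$ points $\hat{\mathbf z}^{\alpha,t}=(\hat{\mathbf z}_m^\alpha,h_{-m}(\mathbf y^t))$, where $h_{-m}$ collects the other blocks of $h$. Their images are $(\mathbf z_m^\alpha,\mathbf y^t)$, with $\mathbf z_m^\alpha=H_m(\hat{\mathbf z}_m^\alpha)$. Their weights have the form $w^\alpha\bar w^t$. So

$$P=(d_m+1)N^r+q\le(q-1)N^r+q .$$

For each $\alpha$, the random part of the $q$ values of $p$ is $\Lambda(\mathbf z^\alpha_m)\,(\zeta_{i,a}(\mathbf z_F^\alpha))_a$. The matrices $\Lambda(\mathbf z^\alpha_m)$ have uniformly bounded inverses, and the $q$ fields are independent. By Lemma 2, the matrix of $\Sigma$ is again at least $\sigma_N^2I$ for large $N$.

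In both cases,

$$L\le qN^r,\qquad P\le L-N^r+O(N^{r-1}).\tag{6}$$

Now forget the link. For given $D$ and an integer $K$, call a parameter vector of the above form *admissible* if:

- its points lie in $[-K,K]^n$;
- its weight factors lie in $[1/K,K]$;
- the matrix of $\Sigma$ on its points is at least $\sigma_N^2I$.

The admissible set depends only on the fields at nodes other than $i$.

Let $\Omega_{N,D,K}$ be the event that $\|p\|_{C^1([-K,K]^n)}\le K$ and that, for some admissible vector, the $L$ weighted values of $p$ are within $\varepsilon_N$ of the corresponding entries of a member of $\mathcal A_{N,K}$. By compactness, this event is closed under locally uniform $C^2$ convergence of the fields, so it is measurable.

The evaluation points stay in one compact set as $N$ grows. By (5) and Lemma 3(b), a violation implies that for some $D$ and $K$ the event $\Omega_{N,D,K}$ occurs for all large $N$.

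**Step 4: the union bound.** Take an $\varepsilon_N$-net of the admissible set that consists of admissible vectors and has size at most $(C/\varepsilon_N)^P$. Take also the net of Lemma 3(a). Neither net depends on the fields at $i$.

On $\Omega_{N,D,K}$, the weighted values of $p$ are $C$-Lipschitz in the parameters. So for some pair of net points, the weighted values lie within $C\varepsilon_N$ of the array. For a fixed pair, this asks a Gaussian vector with covariance at least $c\sigma_N^2I$ to lie in a fixed cube of side $2C\varepsilon_N$. The probability of that is at most $(C'\varepsilon_N/\sigma_N)^L$.

Using (6) and $\sigma_N^{-q}=\varepsilon_N^{-1/2}$, we obtain for large $N$

$$\Pr(\Omega_{N,D,K})\le C_1^{N^r}\,\varepsilon_N^{\,N^r-O(N^{r-1/2})}\,\sigma_N^{-qN^r}\le\big(C_1\varepsilon_N^{1/4}\big)^{N^r}.$$

This bound tends to zero, uniformly in the conditioned fields. By Fatou's lemma, the probability that $\Omega_{N,D,K}$ occurs for all large $N$ is zero. There are countably many triples $(i,D,K)$, and none of these events refers to a specification or a link. The theorem follows. ∎

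### A.3 Proof of Theorem 3

The combinatorial step follows the approach of Zhang et al. (2024). Let $J$ be the Jacobian of $H$. At any point there is a permutation $\pi$ with $J_{i,\pi(i)}\ne0$ for all $i$. It preserves modalities, and $\pi(C)\subseteq D_C$ for every set $C$.

Under (a), let $C$ be a clique of $\mathcal M$. Any two elements of $D_C$ lie in $D_{\{i,j\}}$ for some $i,j\in C$, and $i,j$ share a family. By Theorem 2, $D_C$ is a clique of $\hat{\mathcal M}$. So $\pi$ maps edges to edges, and by sparsity it is an isomorphism.

Under (b), Theorem 2 gives $D_C\in\hat\Delta$ for all $C\in\Delta$. Hence $\pi(\Delta)\subseteq\hat\Delta$, and sparsity gives equality. In particular $\pi(\mathcal M)=\hat{\mathcal M}$.

In either case $\pi(C)$ is maximal for $C\in\mathcal C$, which forces $D_C=\pi(C)$. The same $\pi$ is valid near the chosen point. Thus $D_C$ is locally constant, and hence constant on $\mathbb R^n$.

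Fix $\pi$ from one point. At every point, the rows $C$ of $J$ vanish outside the columns $\pi(C)$. So the rows $\pi(C)$ of $J^{-1}$ vanish outside the columns $C$. Together with block diagonality, this gives $\partial\hat z_{\pi(i)}/\partial z_j=0$ for all $j\notin\Psi_i$. If $\Psi_i=\{i\}$, then $\hat z_{\pi(i)}$ is a function of $z_i$ with nowhere vanishing derivative, and is therefore invertible.

Conversely, let $j\in\Psi_i\setminus\{i\}$. Group the true mechanisms into factors indexed by $\mathcal C$. Put $\hat z_i=z_i+z_j$, keep the other coordinates, and compose the generating functions with the inverse map. The Jacobian determinant is one. Every member of $\mathcal C$ that contains $i$ also contains $j$, so the new factors have the same index sets. Sparsity, Confounder Regularization and the law of $\mathbf x$ are all preserved. No coordinate of $\hat{\mathbf z}$ is a function of $z_i$ alone. ∎

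### A.4 Proof of Theorem 4

A component-wise change of variables multiplies each mechanism by a positive continuous function of its own coordinate. This preserves regularity and Confounder Regularization, so we may take $h$ to be the identity. Write $p_W$ for the marginal density of $\mathbf z_W$.

**Lemma 4 (Families in Marginals).** *Almost surely, the following holds for all $W\subseteq[n]$ and $i\in W$. Suppose $p_W$ has, almost everywhere, a representation of the form (2) on $\mathbb R^W$ that satisfies Confounder Regularization. Then $D=F_i\cap W$ lies in one of its factor sets.*

*Proof.* We may assume $r=|D|\ge2$. Condition on the fields at nodes other than $i$, with the corresponding mechanisms positive conditional densities. Write $\mathbf z=(x,y,y')$, where $x=\mathbf z_W$ and $y=\mathbf z_{F_i\setminus W}$. The envelope condition gives

$$\int b_1\,(e_i+|\partial_ie_i|)\,d\mathbf z\le\int b_0\,d\mathbf z=1 .$$

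Also $|b_a|\le Cb_1$ for $a\geq1$. So for almost every $x$ we may integrate (4) over $(y,y')$. The value $p_W(x)$ is a constant plus $q$ independent Gaussian terms. The first term has the form in Lemma 2, at the point $x_D$, with

$$u_x(y)=e_i\int b_1\,dy',\qquad v_x(y)=\partial_ie_i\int b_1\,dy' .$$

Since $u_x$ is positive and integrable, $\tilde u_x$ is continuous and positive at zero. Hence, for some integer $K_0$, the hypotheses of Lemma 2 on $u_x,v_x$ hold with constant $K_0$ on a set $X$ that fills a fraction $\gamma>0$ of the box $[-K_0,K_0]^W$.

Draw a random grid in this box, independently of the fields at $i$. It has $N$ uniform values in each coordinate of $D$ and one uniform value in each other coordinate. Call it *good* if its $D$-projections are $\delta_N$-separated and at least $\gamma N^r/2$ of its points lie in $X$. Each grid point is uniform on the box, so the second condition has probability at least $\gamma/2$. The first has probability tending to one. Thus the grid is good with probability at least $\gamma/4$ for large $N$.

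Let $\Omega'_{N,K}$ be the event that the grid is good and that the values of $p_W$ at its points in $X$ are within $\varepsilon_N$ of the corresponding entries of a member of $\mathcal A_{N,K}$. Conditioning on the grid, Lemmas 2 and 3(a) give, for large $N$,

$$\Pr(\Omega'_{N,K})\le\varepsilon_N^{-O(N^{r-1/2})}\,(C\varepsilon_N/\sigma_N)^{\gamma N^r/2}.$$

This tends to zero because $\varepsilon_N/\sigma_N\le\varepsilon_N^{1/2}$. By Fatou's lemma, almost surely $\liminf_N\Pr(\Omega'_{N,K}\mid\text{all fields})=0$ for every $K$.

Now suppose there is a representation in which no factor set contains $D$. With probability one the grid avoids the null set on which the representation fails. Lemma 3(b) then gives a $K$ with $\Pr(\Omega'_{N,K}\mid\text{all fields})\ge\gamma/4$ for all large $N$. This is a contradiction. ∎

*Proof of Theorem 4.* Define

$$\mathcal I(G)=\{S:\ i\in S\subseteq F_i\text{ for some }i\}.$$

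This is the support of the characteristic imset of Studený et al. (2010). By acyclicity the node $i$ is unique for each $S$, so $|\mathcal I(G)|=\sum_i2^{|\mathrm{Pa}_G(i)|}$.

Let $i\in S\subseteq F_i$, and let $W$ consist of $S$ and its ancestors in $\hat G$. The marginal $p_W$ is the $\hat\mu$-integral of the product of the estimated mechanisms of the nodes in $W$. By Lemma 4, $S$ lies in the estimated family of some $j\in W$. If $j\notin S$, then $j$ is a child of every node of $S$ and an ancestor of one of them, which gives a cycle. So $j\in S$, and we have shown that $\mathcal I(G)\subseteq\mathcal I(\hat G)$.

The two-element members of $\mathcal I$ are the adjacencies. This proves the first claim and (a).

Under (b), $\mathcal I(G)=\mathcal I(\hat G)$. An unshielded triple belongs to $\mathcal I$ exactly when it is a v-structure. So the two graphs have the same skeleton and the same v-structures. By the criterion of Verma and Pearl (1990), they are Markov equivalent. ∎

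### A.5 Proofs of Propositions 1 and 2

We use the following theorem of Richter (1957). Given a finite positive measure and an $R$-dimensional space of integrable functions, some nonnegative measure with at most $R$ atoms gives the same integrals on that space.

*Proof of Proposition 1.* In (a), all products of factors lie in one finite-dimensional space of functions of $\hat{\mathbf s}$, which we take to contain the constants. So $\rho_Q$ is bounded.

In (b) and (c), products of factors obey bounds of the same kind as the factors. Let $d$ be the dimension of $\hat{\mathbf s}$. Discarding the region $|\hat{\mathbf s}|>C\log(1/\varepsilon)$ costs at most $\varepsilon/2$. Cut the remainder into $O((\log(1/\varepsilon)/\eta)^d)$ cells of side at most $\eta$. On each cell, replace $\hat\mu$ by at most $(k+1)^d$ atoms with the same moments up to degree $k$. The total error from this replacement is at most twice the largest Taylor remainder.

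In (b), a fixed small $\eta$ makes the remainder $O(2^{-k})$. Thus $\rho_Q(\varepsilon)=O(\log^{2d}(1/\varepsilon))$.

In (c), for each fixed $k$ the remainder is $O(\eta^{k+1})$. Since $k$ is arbitrary, $\rho_Q(\varepsilon)=\varepsilon^{-o(1)}$.

Substituting $\varepsilon=f(t)^c$ gives $t^{o(1)}$ in both cases. ∎

*Proof of Proposition 2.* (a) The product $\prod_ip_i$ is a polynomial of degree at most $n$ in $\varphi_1(\mathbf s),\dots,\varphi_q(\mathbf s)$. Apply Richter's theorem to the space of such polynomials.

(b) Let $u$ be the density of $h(\mathbf z)$. We first write $u$ as a series of nonnegative product functions.

For $\nu\in\mathbb Z^n$, choose a positive smooth function $u_\nu$, of period four in each variable, that equals $u$ on $\nu+[-1,1]^n$. Put $c=\frac12\min u_\nu$. Let $v$ be the convolution of $u_\nu-c$ with a product Fejér kernel. By Carathéodory's theorem, $v$ is a finite sum of products of nonnegative univariate trigonometric polynomials. For a kernel of high enough order,

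$$u_\nu-c-v=\sum_\omega r_\omega\prod_i\tau_{\omega,i}(z_i),\qquad\sum_\omega|r_\omega|\le c ,$$

where the $\tau_{\omega,i}$ are sines and cosines. The coefficients $r_\omega$ decay faster than any power of the frequency. Therefore

$$u_\nu=v+\Big(c-\sum_\omega|r_\omega|\Big)+\sum_\omega|r_\omega|\Big(1+\mathrm{sgn}(r_\omega)\prod_i\tau_{\omega,i}\Big).$$

Each function $1\pm\prod_i\tau_i$ is the average of the nonnegative products $\prod_i(1+\varsigma_i\tau_i)$ over the sign vectors with $\prod_i\varsigma_i=\pm1$.

Choose a smooth $\chi\ge0$ supported in $(-1,1)$ whose integer translates sum to one. Multiply the expansion of $u_\nu$ by $\prod_i\chi(z_i-\nu_i)$ and sum over $\nu$. This gives

$$u=\sum_{j\ge1}\prod_ig_{j,i}(z_i),\qquad g_{j,i}\ge0\text{ smooth}.$$

We now arrange the order and scaling of the terms. List the terms for each $\nu$ by increasing frequency, and give each factor the $n$-th root of the coefficient of its term. Along each list, every $C^k$ norm of the factors then decays faster than any power of the position. Number the points $\nu$ by $a=0,1,\dots$, and give the $b$-th term of list $a$ the index $j=2^a(2b-1)$, padding with zero terms if necessary.

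For each $\nu$, choose $i^*$ maximizing $|\nu_i|$. In the list of $\nu$, multiply the factors with $i\ne i^*$ by a constant so small that $\|g_{j,i}\|_{C^a}\le j^{-a}$, and compensate in the factor $i^*$. On a compact set of values of $z_i$, only finitely many lists with $i^*=i$ are nonzero. Hence, locally uniformly in $z_i$, every derivative of $g_{j,i}$ decays faster than any power of $j$.

Finally, choose smooth $\beta_j\ge0$ supported in $(1/(j+1),1/j)$, with $\int\beta_j^n=1$ and with each derivative growing at most polynomially in $j$. The factors

$$\psi_i(z_i,\hat s)=\sum_j\beta_j(\hat s)\,g_{j,i}(z_i)$$

are $C^\infty$ on $\mathbb R\times[0,1]$. The supports of the $\beta_j$ are disjoint, so $\int_0^1\prod_i\psi_i\,d\hat s=u$. ∎
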